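# Tracking Influential Nodes with Compact State: A Tight Trade-off between Quality and Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao et al. track $k$ influential nodes in a time-decaying dynamic interaction network (TDN) by storing the network and keeping about $k$ words of intermediate results. They count calls to an influence oracle. We ask how much of the stored network such a tracker has to read. For networks of size $m$, we give a tracker that keeps $O(k)$ words, takes $\tilde O(1+m/(k\alpha^2))$ time per step, and is within a factor $\alpha$ of optimal at all but an arbitrarily small constant fraction of steps. We prove, with no complexity assumption, that this is optimal up to logarithmic factors whenever $k$ or $\alpha$ is polylogarithmic. Thus a constant ratio costs $\tilde\Theta(m/k)$ per step, and for small $k$ the best ratio at polylogarithmic cost is $\tilde\Theta(\sqrt m)$. With more memory, the same update time gives a guarantee at each individual step. We also show that the guarantee claimed for HistApprox fails by a factor $\Omega(m)$.

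## I. Introduction

Influence maximization asks for $k$ seed nodes that together reach as much of a network as possible [2]. When the network is built from interactions such as re-tweets, old evidence should eventually be dropped. The TDN model of Zhao et al. [1] does this by giving each interaction a lifetime. Their framework keeps the live network in memory and maintains a small collection of candidate seeds beside it.

**The cost of reading the network.** The time bounds in [1] charge for evaluations of the influence function, and one evaluation may traverse the whole network. This leaves open how much of the network must be read, and how that amount depends on the quality required.

**Example 1.** A network of size $m$ contains a few times $\alpha$ disjoint paths, each with about $m/\alpha$ nodes. Then $\alpha$ short-lived interactions arrive. They may join paths end to end, multiplying the best influence by $\alpha$, or they may only join paths in pairs. To tell which, a tracker with little memory seems to need to walk along one path. That costs $m/\alpha$ reads per $\alpha$ arrivals, or $m/\alpha^2$ per arrival.

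**Present work.** We show that this example gives the right answer for all networks. Two savings are available separately. One can run the sublinear-time algorithm of Borgs et al. [3], and one can recompute only once every $\alpha$ steps. Each saves a factor $\alpha$ in time and loses a factor $\alpha$ in quality. Our main algorithmic step obtains both savings while losing the factor $\alpha$ only once.

**Contributions.**

- We give a counterexample to the guarantee of HistApprox, and a simple $(1-1/e-\epsilon)$ tracker with update time $\tilde O_\epsilon(m/k)$ (§III).
- We design two trackers with ratio $\alpha$ and update time $\tilde O(1+m/(k\alpha^2))$ (§IV). The best earlier bounds we know of come from recomputing at every step, in time $\tilde O(km/\alpha)$ [3] or $\tilde O(m)$ [5], [6].
- We prove an unconditional lower bound for compact state, which matches when $k$ or $\alpha$ is polylogarithmic. For unlimited memory and small $k$, we give a matching reduction from cycle detection (§V).

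## II. Preliminaries and Problem Formulation

### A. Time-Decaying Networks

There is a fixed set $V$ of $n\ge k$ nodes, initially with no edges. At each step at most one directed edge arrives, with an arbitrary lifetime. An edge with arrival time $\tau$ and lifetime $l$ belongs to $G_t=(V,E_t)$ for $\tau\le t<\tau+l$. A *sliding window* is a TDN in which all lifetimes are equal.

Unlike [1], we keep isolated nodes. We are given a bound $m\ge n+|E_t|$ valid for all $t$, and $\tilde O$ hides powers of $\log m$. The stream is fixed independently of the algorithm's random choices.

**Definition 1 (Influence).** Each edge $e$ *transmits* independently with a given probability $p_e$. The influence $f_G(S)$ is the expected number of nodes reachable from $S$ along transmitting edges of $G$, including $S$ itself. Let $\mathrm{OPT}(G)=\max_{|S|\le k}f_G(S)$, and write $f_t$ and $\mathrm{OPT}_t$ when $G=G_t$.

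This is the independent cascade model [2]. The objective of [1] is the case $p_e=1$. Our algorithms allow any probabilities, and our lower bounds use only $p_e=1$.

### B. Trackers

**Definition 2 (Tracker).** At step $t$, a tracker is told $t$, the arriving edge and the expiring edges. It outputs a set $S_t$ of at most $k$ nodes. It may *probe* the stored graph $G_t$: a probe returns the $i$-th in-edge or out-edge of a chosen node, if there is one, with its arrival time, lifetime and probability. Its *state* is what it retains between steps. It is *compact* if the state has $\tilde O(k)$ bits.

As with the intermediate results of [1], the state includes neither the stored graph nor scratch space used within a step. A tracker has *cost $T$ per step* if its expected total cost over the first $t$ steps is at most $Tt$ for every $t\ge m$.

### C. Problem Formulation

Call step $t$ *bad* if $f_t(S_t)<\mathrm{OPT}_t/\alpha$. Our ratios $\alpha\ge1$ are the reciprocals of those in [1].

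**Definition 3 (Quality).** A tracker is *mostly $\alpha$-approximate* if, on every stream and for every $t\ge m$, at most $t/10$ of the first $t$ steps are bad in expectation. It is *stepwise $\alpha$-approximate* if each step is bad with probability at most $1/10$.

The second property implies the first.

**Problem 1.** What is the least cost per step of a compact, mostly $\alpha$-approximate tracker?

## III. A Basic Approach

### A. Why Close Values Do Not Imply Redundancy

HistApprox [1, Alg. 3] runs several instances of a sieve algorithm on nested edge sets. It discards an instance when it lies between two instances of similar value. Theorem 7 of [1] claims that the output has value at least $(1/3-\epsilon)\mathrm{OPT}_t$.

**Theorem 1.** *Let $k=1$ and $0<\epsilon<1/3$. For every even $W\ge4$, there is a sliding window of length $W$ on which HistApprox outputs a node of influence $3$ when $\mathrm{OPT}_t=W+1$.*

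All proofs follow the references. The proof in [1] applies a lemma of Epasto et al. [8] that needs submodularity in the stream items. Here the items are edges, and influence is submodular only in the seeds. The example does not affect BasicReduction, or the variant in [1] that replays all skipped edges before answering.

### B. BasicRefresh

We bound the effect of edges by their number instead. Say that $G$ and $G'$ *agree outside $H$* if every node outside $H$ has the same in-edges in both. Then

$$f_G(S\cup H)=f_{G'}(S\cup H)\quad\text{for all }S, \tag{1}$$

because a path that meets $H$ can be restarted at its last node in $H$.

BasicRefresh sets $B=\lfloor\epsilon k/3\rfloor$ and computes a set $A$ of at most $k-B$ seeds by a static algorithm. It outputs $A\cup H$, where $H$ holds the heads of the edges that have arrived or expired since then. It recomputes when more than $B$ edges have changed.

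**Theorem 2.** *For $0<\epsilon<1/2$, BasicRefresh keeps $O(k)$ words and takes $\tilde O(m/(k\epsilon^4))$ time per step. At each step, $f_t(S_t)\ge(1-1/e-\epsilon)\mathrm{OPT}_t$ with probability at least $1-m^{-3}$.*

## IV. Improving Efficiency Using Truncated Searches

### A. Basic Idea

For ratio $\alpha$, we let $H$ grow to about $k\alpha$ nodes, so it no longer fits in the seed set. We search backwards from random nodes and stop each search at a random cutoff.

A search that finishes without meeting $H$ is unaffected by the changed edges, so greedy selection can use it. Every other search is assigned to one node, its *owner*. Meeting $H$ and being cut off then have the same remedy: if either is common, $k$ randomly chosen owners form a good seed set. This is why the two losses do not multiply.

### B. Algorithm Description

**Sampling.** Fix a graph $G$ of size at most $m$, a node set $H$, and an integer $h$ with $k\le h\le m$. Put

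$$c=\lceil m/h\rceil,\qquad \lambda=\lceil(k+3)\ln(2m)\rceil .$$

A *sample* consists of a uniform root $v\in V$, a uniform cutoff $j\in\{1,\dots,c\}$, and transmission coins $\omega$ drawn lazily, all independent.

Run a reverse breadth-first search from $v$ along transmitting edges. *Visiting* a node $u$ takes $1+\deg^-_G(u)$ moves: one to dequeue it and one for each in-edge. If the search makes a $j$-th move, stop it there and call the sample *cut*.

The sample's *list* consists of the nodes dequeued, in order. Its *owner* is the first listed node in $H$. If there is none and the sample is cut, its owner is the last listed node. Otherwise it has no owner.

> **Algorithm 1: CutSearch$(G,H,h)$**
> 1. Draw samples until $2\lambda$ are cut. Let $N$ be the number drawn and $b$ the number with an owner.
> 2. Greedily choose a set $A$ of at most $k$ nodes to meet as many lists as possible. Let $a$ be the number it meets.
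> 3. Let $Q$ be the set of owners of the first $k$ owned samples.
> 4. Set $S=A$ if $a\ge3b$, and $S=Q$ otherwise.
> 5. Return $S$ and $U=\lceil4(a+b)n/N\rceil$.

**Tracking with compact state.** SpotCheck divides time into *phases* of $B$ steps. An edge is *transient* in a phase if it is alive at some but not all of its steps. The proof of Theorem 4 sets the parameters $B$, $\rho$ and $h$.

> **Algorithm 2: SpotCheck, at step $t$**
> 1. If a phase begins, store $(S,U)=(\emptyset,0)$.
> 2. With probability $\rho$, run CutSearch$(G_t,H,h)$, where $H$ is the set of heads of transient edges of $G_t$. Store the result if its $U$ exceeds the stored one.
> 3. Output the stored $S$.

The set $H$ is never constructed. Arrival times and lifetimes reveal whether a fully visited node is in $H$. Membership of a partly visited last node does not affect the owner.

**Tracking at every step.** MarkTrack runs CutSearch with $H=\emptyset$ and retains the samples. When an edge arrives or expires, it adds the head to $H$ and updates the owners, $b$, $Q$ and $S$. It starts afresh when more than $h$ edges have changed. No search is ever extended or repaired.

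### C. Algorithm Analysis

**Theorem 3.** *CutSearch takes expected time $\tilde O(km/h)$. Suppose that $|H|\le h$, that $G'$ is a fixed graph agreeing with $G$ outside $H$, and that $0<\xi<1$. With probability at least $1-\xi^k-m^{-3}$,*

$$\mathrm{OPT}(G')\le U\qquad\text{and}\qquad f_{G'}(S)\ge\frac{\xi^2k}{2^{12}h}\,U .$$

**Theorem 4.** *For every $k$ and $\alpha\ge2$, there is a mostly $\alpha$-approximate tracker with $O(k)$ words of state and $\tilde O(1+m/(k\alpha^2))$ time per step. The fraction $1/10$ of bad steps can be replaced by any constant $\delta>0$.*

**Theorem 5.** *For every $k$ and $\alpha\ge2$, there is a stepwise $\alpha$-approximate tracker with $\tilde O(k+m/\alpha)$ expected words of state and $\tilde O(1+m/(k\alpha^2))$ time per step. Each step is bad with probability at most $20^{-k}+m^{-3}$.*

**Remarks.**

- Both trackers reach ratio $O(\sqrt{m/k})$ in polylogarithmic time.
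- The failure probability in Theorem 5 is $O(m^{-2})$ once $k\ge\ln m$.
- BasicRefresh and MarkTrack never read lifetimes, so they also handle unannounced deletions. SpotCheck uses lifetimes to choose seeds that stay good for a whole phase.

## V. Lower Bounds

### A. Compact State

**Theorem 6.** *Suppose a mostly $\alpha$-approximate tracker keeps $s\ge k$ bits of state and makes $T$ probes per step. Then*

$$s\,(T+1)=\Omega\!\left(\frac{m}{\alpha^2\min\{k,\alpha\}^3}\right).$$

*This holds even if computation is free, the tracker has a free read-only random string, and every $G_t$ is a union of disjoint directed paths.*

Theorems 4 and 6 answer Problem 1 whenever $\alpha\ge2$ and $\min\{k,\alpha\}$ is polylogarithmic. The optimal time per step is then

$$\tilde\Theta\!\left(1+\frac{m}{k\alpha^2}\right).$$

In particular, for fixed $\epsilon$, BasicRefresh is optimal up to logarithmic factors among compact constant-ratio trackers, for every $k$.

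### B. Unlimited State

**Theorem 7.** *Fix $0\le\theta<1/2$ and $0<\epsilon\le1-2\theta$. Let $\alpha=m^{\theta+o(1)}$ and $k=m^{o(1)}$. Suppose some tracker is stepwise $\alpha$-approximate on sliding windows and takes $O(m^{1-2\theta-\epsilon})$ time per step. Then, for every fixed $p\ge3$, directed $p$-cycles in graphs with $M$ edges can be detected in randomized time $M^{2-\epsilon/4+o(1)}$.*

The $k$-Cycle Hypothesis [12], [13] says that no exponent below $2$ works for all cycle lengths. Under this unproved hypothesis, Theorem 5 has the optimal exponent for $k=m^{o(1)}$, however much memory is allowed.

## VI. Related Work

**Static Influence Maximization.** Reverse sampling is due to Borgs et al. [3]. Their sublinear algorithm chooses between a greedy solution and a node sampled in proportion to its frequency in the searches. CutSearch builds on that idea. Guo et al. [9] stop searches at prescribed seeds. Seddighin [5] and Zhang [6] use capped searches to obtain nearly linear time for every $k$. Our addition is the ownership rule, which treats truncation and changed edges together and tolerates many more than $k$ changes. Indyk and Vakilian [10] prove an inverse-square trade-off for a different resource, the space of streaming maximum coverage.

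**Dynamic Influence Maximization.** Ohsaka et al. [14] maintain reverse samples under updates, without a sublinear bound on update time. Peng [4] obtains $1-1/e-\epsilon$ in $\tilde O_\epsilon(k)$ amortized time when edges are only inserted. With deletions, he shows that ratio $2^{(\log n)^{1-o(1)}}$ needs $n^{1-o(1)}$ time under the Strong Exponential Time Hypothesis. That result does not cover polynomial ratios, and a recent preprint reports that the hypothesis is false [15]. Theorem 6 needs no hypothesis, but it restricts the state.

**Small Memory and Lower Bounds.** Aryanfard et al. [7] study dynamic algorithms with bounded workspace and read-only access to the graph. They prove a memory–probe product of $\Omega(n)$ for $s$–$t$ connectivity with adjacency lists, which is the closest precedent for Theorem 6. Their model also charges for scratch space. We handle the state by a union bound over many sub-instances, in the style of arguments about help bits in decision trees [11]. Theorem 7 starts from color coding [16] and the known reduction from cycle detection to dynamic path problems [13]. It adds a polynomial gap and a sliding-window schedule.

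## VII. Conclusion

For small budgets, the cost of compact tracking falls with the square of the permitted ratio. For small ratios, it falls linearly with the budget. Both rates are optimal up to logarithmic factors.

Two gaps remain. Our bounds differ by $\min\{k,\alpha\}^3$ when both parameters are large. We also do not know whether a compact tracker can be stepwise approximate within the time of Theorem 4. Our constants are large, and we have not evaluated the algorithms experimentally.

## References

[1] J. Zhao, S. Shang, P. Wang, J. C. S. Lui, X. Zhang. Tracking influential nodes in time-decaying dynamic interaction networks. arXiv:1810.07917.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[3] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014; revised version, arXiv:1212.0884.

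[4] B. Peng. Dynamic influence maximization. NeurIPS 2021.

[5] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

[6] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

[7] B. Aryanfard, M. Henzinger, J. Kuszmaul, J. Nogler, V. Vassilevska Williams. Connectivity in a new bounded-space dynamic model. arXiv:2611.08351.

[8] A. Epasto, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Submodular optimization over sliding windows. WWW 2017.

[9] Q. Guo, S. Wang, Z. Wei, M. Chen. Influence maximization revisited: efficient reverse reachable set generation with bound tightened. SIGMOD 2020.

[10] P. Indyk, A. Vakilian. Tight trade-offs for the maximum $k$-coverage problem in the general streaming model. PODS 2019.

[11] N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. FOCS 1994.

[12] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein. Algorithms and hardness for diameter in dynamic graphs. ICALP 2019.

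[13] M. Probst Gutenberg, V. Vassilevska Williams, N. Wein. New algorithms and hardness for incremental single-source shortest paths in directed graphs. STOC 2020.

[14] N. Ohsaka, T. Akiba, Y. Yoshida, K. Kawarabayashi. Dynamic influence analysis in evolving networks. PVLDB 2016.

[15] OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, October 2026.

[16] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.

## Proof of Theorem 1

Write $W=2r-2$ and $e_i=(v_{i-1},v_i)$ for $1\le i\le2r-1$. Send $e_1,e_3,\dots,e_{2r-1}$ at steps $1,\dots,r$. Then send $e_2,e_4,\dots,e_{2r-2}$ at steps $r+1,\dots,2r-1$.

As described in [1, §IV-B], instances are created for lifetimes that actually arrive. So each step creates one instance, which sees that step's edge and all later edges.

Let $\Delta$ be the largest singleton influence in an instance's own graph. Its top threshold exceeds $\Delta/(1+\epsilon)>3\Delta/4$. A threshold is filled in the step it is created, since a node attaining $\Delta$ is offered then. Values never decrease, so the instance's value lies in $(3\Delta/4,\Delta]$.

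Through step $r$, every instance sees a matching and has value $2$. Redundancy removal therefore leaves only the instances born at steps $1$ and $r$.

During steps $r+1,\dots,2r-2$, the oldest instance has value at least $4$ and all others have value $2<4(1-\epsilon)$. Hence the instance born at step $r$ is not removed.

The oldest instance is terminated after step $W$. At step $2r-1$, the answer thus comes from the instance born at step $r$. It has seen $e_{2r-1}$ and the even edges, so $\Delta=3$ and it outputs $v_{2r-3}$. The live graph is the path from $v_1$ to $v_{2r-1}$. There the output has influence $3$, while $v_1$ has influence $W+1$. ∎

## Proof of Theorem 2

We use [6, Theorem 1.1]. For any budget, $0<\epsilon'\le1/4$ and $0<\delta<1/2$, it returns a set with at least $1-1/e-\epsilon'$ times the optimal independent cascade influence, with probability at least $1-\delta$. Its expected time is $O(m\epsilon'^{-3}\log(2n/\delta))$. Take $\epsilon'=\epsilon/3$ and $\delta=m^{-3}$, after merging parallel edges.

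Let $G$ be the graph at the last recomputation, and let $F(i)$ be its optimum with budget $i$. The graphs $G$ and $G_t$ agree outside $H$, and $|H|\le B$. By (1) and submodularity,

$$\mathrm{OPT}_t\le F(k+B)\le\frac{k+B}{k-B}F(k-B),\qquad f_t(A\cup H)\ge f_G(A).$$

If the static call succeeded, the output therefore attains at least a fraction $(1-1/e-\epsilon/3)(1-2\epsilon/3)\ge1-1/e-\epsilon$ of $\mathrm{OPT}_t$.

At most $2t$ edge changes occur in $t$ steps, so there are at most $1+2t/(B+1)$ static calls. The state consists of $A$, $H$ and a counter. ∎

## Proof of Theorem 3

**Running time.** Let $L$ be the number of moves of the untruncated search. A sample is cut with probability $z_0=\mathbb E[\min\{c,L\}]/c>0$, and it makes at most $cz_0$ moves in expectation. Since $\mathbb EN=2\lambda/z_0$, Wald's identity bounds the expected total by $2\lambda c=\tilde O(km/h)$. With inverted lists and a priority queue, greedy selection is nearly linear in this total.

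**Validity in $G'$.** Use the same coins for edges common to $G$ and $G'$. Below, "reaches" refers to transmitting edges of $G'$. Put $\phi(S)=f_{G'}(S)/n$, which is the probability that $S$ reaches the root.

Every node listed before the owner is outside $H$, so its in-edges are the same in both graphs. Each listed node other than the root was discovered through an edge into an earlier listed node. This gives two facts.

(a) The owner of a sample reaches its root.

(b) The list of an unowned sample is exactly the set of nodes that reach its root.

**Random owners are good seeds.** Let $z\ge z_0$ be the probability that a sample is owned. Write $\phi(u\mid S)=\phi(S\cup\{u\})-\phi(S)$. We claim that for all $S$ and $\tau>0$,

$$\Pr[\text{the sample has an owner }u\text{ with }\phi(u\mid S)<\tau]\le\phi(S)+2h\tau. \tag{2}$$

The event that $S$ reaches the root contributes at most $\phi(S)$. Otherwise, by (a), owner $u$ implies the event $\mathcal E_u$ that $u$ reaches the root and $S$ does not. This event depends only on $(v,\omega)$ and has probability $\phi(u\mid S)<\tau$.

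Owners in $H$ thus contribute at most $h\tau$. An owner $u\notin H$ also requires move $j$ to fall within the visit to $u$. Given $(v,\omega)$, this has probability at most $(1+\deg_G^-(u))/c$. Summing over $u$ gives at most $\tau m/c\le h\tau$, which proves (2).

View the samples as an infinite independent sequence. The owners $u_1,\dots,u_k$ of its first $k$ owned samples are independent, each distributed as the owner of a sample conditioned on being owned. They form $Q$, because $b\ge2\lambda\ge k$.

Put $\eta=\xi^2/8$, $\tau=\eta z/(2h)$ and $Q_i=\{u_1,\dots,u_i\}$. Call $i$ *wasted* if $\phi(Q_{i-1})<\eta z$ and $\phi(u_i\mid Q_{i-1})<\tau$. By (2), this has probability at most $2\eta$ given $u_1,\dots,u_{i-1}$. So at least $k/2$ indices are wasted with probability at most $2^k(2\eta)^{k/2}=\xi^k$.

Outside that event, either $\phi(Q)\ge\eta z$ or at least $k/2$ indices each gain at least $\tau$. Since $k\le h$, both cases give

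$$\phi(Q)\ge\frac{\xi^2k}{32h}\,z. \tag{3}$$

**Concentration.** An indicator $Y$ with mean $\pi$ satisfies $\mathbb Ee^{Y-2\pi}\le1$ and $\mathbb Ee^{\pi/2-Y}\le1$. Apply the maximal inequality for nonnegative supermartingales to products of independent copies. Except with probability $2e^{-\lambda}$, the number $X$ of occurrences among the first $N$ samples satisfies

$$N\pi/2-\lambda\le X\le2N\pi+\lambda \tag{4}$$

for all $N$ simultaneously, and hence at our stopping time.

Apply (4) to the event "owned" and to the events "$S$ reaches the root" for $|S|\le k$. There are at most $2(2m)^k$ events, so the total failure probability is at most $m^{-3}$. From now on assume (3) and all these inequalities.

**The returned pair.** Let $X(S)$ count the samples whose root $S$ reaches. By (b), it differs by at most $b$ from the number of lists that $S$ meets. Greedy coverage attains at least half the optimum, so $X(S)\le2a+b$ whenever $|S|\le k$. As $\lambda\le b/2$,

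$$N\phi(S)\le2(X(S)+\lambda)\le4(a+b).$$

Thus $U_0=4(a+b)n/N$ satisfies $1\le\mathrm{OPT}(G')\le U_0\le U\le2U_0$.

- If $a\ge3b$, then $N\phi(A)\ge(a-b-\lambda)/2\ge a/4$, while $NU_0/n\le16a/3$. Hence $f_{G'}(A)\ge3U/128$.
- If $a<3b$, then $b\le2Nz+\lambda$ gives $b\le4Nz$, so $U\le32bn/N\le128nz$. By (3), $f_{G'}(Q)\ge\xi^2kU/(2^{12}h)$.

Both cases give the stated bound. ∎

## Proof of Theorem 4

If $k\alpha\ge m$, any $k$ distinct nodes suffice. Otherwise assume that $\delta<1$ and $m$ is large, and set

$$\gamma=\frac{\delta}{10},\qquad \Lambda=\lceil\log_2m\rceil+1,\qquad \xi=\frac{\gamma^2}{\Lambda},\qquad h=\left\lfloor\frac{k\alpha\xi^2}{2^{13}}\right\rfloor .$$

If $h<k/\gamma$, then $\alpha$ is polylogarithmic, and Theorem 2 with $\epsilon=1/8$ gives the result. Otherwise run SpotCheck with $B=\lfloor\gamma h\rfloor$ and $\rho=\min\{1,\Lambda/(\gamma B)\}$. Its state is $S$ and an integer $U\le8n$. Its expected time per step is $\tilde O(1+\rho km/h)=\tilde O(1+m/(k\alpha^2))$.

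Let $P$ be the number of phases that meet the first $t\ge m$ steps, so $PB\le1.1t$. Each edge is transient in at most two phases. Hence at most $2PB/h\le2\gamma P$ phases have more than $h$ transient edges. Count all their steps as bad.

Fix any other phase, and let $G^-$ consist of the edges alive throughout it. For a call at step $t'$, the graphs $G_{t'}$ and $G^-$ agree outside $H$, and $|H|\le h$. Apply Theorem 3 once with $G'=G_{t'}$ and once with $G'=G^-$. Except with probability $2(\xi+m^{-3})\le4\xi$, the call returns a pair with

$$U\ge\mathrm{OPT}_{t'},\qquad f_{G^-}(S)\ge2U/\alpha. \tag{5}$$

The phase makes at most $\Lambda/\gamma$ calls in expectation. So all of them satisfy (5), except with probability at most $4\gamma$.

Divide the steps of the phase into at most $\Lambda$ classes according to $\lfloor\log_2\mathrm{OPT}\rfloor$. The classes depend only on the stream. Summed over the classes, the expected number of steps that precede the first call in their own class is at most $\Lambda(1/\rho-1)\le\gamma B$.

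Every remaining step $t''$ has a call at some $t'\le t''$ in its class. If all calls satisfy (5), the stored pair has $U\ge\mathrm{OPT}_{t'}\ge\mathrm{OPT}_{t''}/2$. Then

$$f_{t''}(S)\ge f_{G^-}(S)\ge\mathrm{OPT}_{t''}/\alpha .$$

The expected number of bad steps is therefore at most $(2+4+1)\gamma PB\le\delta t$. ∎

## Proof of Theorem 5

Again assume $k\alpha<m$. Put $\xi=1/20$ and $h=\lfloor k\alpha\xi^2/2^{12}\rfloor$. If $h<k$, then $\alpha=O(1)$ and Theorem 2 applies. Otherwise run MarkTrack.

Let $G$ be the graph at the last restart. At a fixed step $t$, both $G$ and $H$ are determined by the stream. The lists, $N$, $A$ and $a$ do not depend on $H$. So the output is exactly that of CutSearch$(G,H,h)$, and Theorem 3 with $G'=G_t$ gives the guarantee.

For each listed node, store its positions in the lists. When it first enters $H$, scan these positions and update the owners. Keep the owned samples in a balanced tree ordered by index, so that $b$ and $Q$ are updated in logarithmic time per position.

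Each position is scanned at most once between restarts. The expected state, and the expected work per restart, are thus $\tilde O(km/h)=\tilde O(m/\alpha)$. Each edge change costs a further $\tilde O(1)$, and there are at most $1+2t/h$ restarts in $t$ steps. ∎

## Proof of Theorem 6

Put $\mu=\min\{k,\alpha\}$ and

$$y=\left\lceil\frac{k}{4\alpha}\right\rceil,\quad \ell=\lceil4\alpha\rceil,\quad \pi=\frac{y}{16k},\quad C=\left\lceil\frac{10k}{\pi}\right\rceil,\quad g=\left\lceil\frac{4(s+2)}{y}\right\rceil,\quad d=\left\lfloor\frac{m}{7gC\ell}\right\rfloor .$$

Then $k/y\le4\mu$, $C=O(k^2/y)$ and $g=O(s/y)$. If $d=0$, then $m=O(s\alpha\mu^2)$ and the theorem holds. Assume $d\ge1$.

**The network.** For $x\in\{0,1\}^d$, the *ladder* of $x$ has nodes $(i,\beta)$ for $0\le i\le d$ and $\beta\in\{0,1\}$. Its edges are $(i-1,\beta)\to(i,\beta\oplus x_i)$. Its entry $(0,0)$ reaches its exit $(d,0)$ exactly when $x$ has even parity.

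A *lane* consists of $\ell$ copies of one ladder, and it is *open* if the parity is even. To *activate* a lane, join the exit of each copy to the entry of the next.

Take $g$ groups of $C$ lanes. Independently for each lane, choose even parity with probability $\pi$, and choose $x$ uniformly subject to that parity. Any $d-1$ bits of a lane are then independent of whether it is open. The size of the network is at most $gC\ell(4d+3)\le m$.

**The stream.** First send all ladder edges, in a fixed order of their tails, with lifetimes that outlast the construction. Put $u=C(\ell-1)$, and run $R=\lceil2m/u\rceil$ rounds of $2u$ steps each.

In its first $u$ steps, a round activates the lanes of an independent uniformly random group. Its other $u$ steps are idle. The activating edges expire when the round ends. The total number of steps is between $m$ and $2.5uR$.

**A good output finds open lanes.** Consider an idle step. By Markov's inequality applied to $e^{-X}$, with $X$ the number of open lanes in the active group, $\Pr[X<k]\le e^{k-(1-1/e)10k}<1/30$. If $X\ge k$, then $\mathrm{OPT}_t\ge k\ell(d+1)$.

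A node outside the open active lanes reaches at most $2(d+1)$ nodes. So seeds that touch $y'$ open active lanes have influence at most $2(d+1)(y'\ell+k)$. If $X\ge k$ and the step is not bad, then

$$y'\ge\frac{k}{2\alpha}-\frac k\ell\ge\frac{k}{4\alpha},$$

and hence $y'\ge y$.

**One state must serve many groups.** Choose a uniformly random idle step. It is bad with probability at most $0.25uR/(uR)=1/4$. Its round uses at most $2.5uT$ probes in expectation, so it uses more than $50uT$ with probability at most $1/20$.

Let $\zeta$ record the chosen step, the groups of earlier rounds, and the tracker's random string. It is independent of the ladder bits. Together with those bits, it determines the state $\sigma$ at the start of the chosen round.

For $1\le i\le g$, let *run $i$* be the execution from $\sigma$ up to the chosen step when this round activates group $i$. The run *succeeds* if it makes at most $50uT$ probes and its output touches at least $y$ open lanes of group $i$.

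A uniformly random run fails with probability at most $1/4+1/20+1/30=1/3$. By Markov's inequality,

$$\Pr[\text{at least }g/2\text{ runs succeed}]\ge1/3. \tag{6}$$

**No fixed state serves many groups.** Suppose that $50uT\le kd$. Fix $\zeta$ and an arbitrary $s$-bit string $\sigma_0$. Define a decision tree on the ladder bits as follows.

1. Simulate all $g$ runs from $\sigma_0$. Abandon any run that would exceed $kd$ probes or has no valid output.
2. Read all bits of every lane that contains an output node.

A probe depends on at most one ladder bit, and the notifications within a round depend on none. So the tree reads at most $2gkd$ bits and completely reads at most $2gk$ lanes.

Whenever the tree is about to read the last unread bit of a lane, that lane is open with conditional probability exactly $\pi$. The number $Y_{\sigma_0}$ of completely read open lanes therefore satisfies

$$\mathbb Ee^{Y_{\sigma_0}}\le(1+(e-1)\pi)^{2gk}\le e^{gy/4},\qquad \Pr[Y_{\sigma_0}\ge gy/2]\le e^{-gy/4}\le e^{-s-2}.$$

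The groups are disjoint, so the event in (6) implies $Y_\sigma\ge gy/2$. A union bound over $\sigma_0$ bounds its probability by $2^se^{-s-2}<1/3$, contradicting (6). Hence

$$T>\frac{kd}{50u}=\Omega\!\left(\frac{km}{gC^2\ell^2}\right)=\Omega\!\left(\frac{m\,(y/k)^3}{s\alpha^2}\right)=\Omega\!\left(\frac{m}{s\alpha^2\mu^3}\right).\qquad∎$$

## Proof of Theorem 7

**From cycles to pairs.** Remove isolated nodes and color the rest uniformly from $\mathbb Z_p$. Keep only edges from a color $i$ to color $i+1$. Split each node $w$ of color $0$ into a source $a_w$ with its out-edges and a sink $b_w$ with its in-edges.

Call the pair $(a_w,b_w)$ *connected* if $a_w$ reaches $b_w$. A connected pair gives a $p$-cycle. Conversely, a given $p$-cycle produces a connected pair with probability at least $p^{-p}$.

Add a new directed path, and an edge from every $a_w$ to its start. Choose its length so that the resulting graph $D$ has $\nu=\Theta(M)$ nodes and every $a_w$ reaches at least $\nu/2$ of them. The graph $D$ has $O(M)$ edges.

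**The network.** Take $C=\lceil M^{\epsilon/4}\rceil$ lanes, each consisting of $\ell=\lceil12k\alpha\rceil$ copies of $D$. Over $R=\lceil\nu/C\rceil$ rounds, assign one pair to each lane in each round so that every pair is used.

Suppose a lane has pair $(a,b)$ in round $r$. Between each two consecutive copies, create a private *relay* node for that round. It has an in-edge from $b$ in the first copy and an out-edge to $a$ in the second.

The total size is $O(C\ell M)$. We can therefore choose $m$ to bound it, with $m^{1-\theta+o(1)}=CM$.

**The window.** Let $u=C(\ell-1)$, and let $F$ be the number of edges inside copies. Send all relay in-edges in order of round, then the $F$ internal edges, then all relay out-edges in order of round. Give every edge lifetime $(R+1)u+F$.

At step $Ru+F+ru$, the live edges are the internal edges, the relay in-edges of rounds at least $r$, and the relay out-edges of rounds at most $r$. So only the relays of round $r$ can be traversed.

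At that step, a node in a lane whose pair is disconnected reaches at most itself, two copies and two sets of relays. Its influence is at most $1+2\nu+2R\le5\nu$. A lane whose pair is connected contains a node of influence at least $\ell\nu/2\ge6k\alpha\nu$. If such a lane exists, every $\alpha$-approximate output has a seed in one.

**Detection.** In each round, take the at most $k$ lanes containing seeds and test their pairs by searching $D$. This never reports a false cycle. If a connected pair exists, it finds one with probability at least $9/10$.

The tests take $O(RkM)=M^{2-\epsilon/4+o(1)}$ time. The stream has at most $m$ steps, so the tracker takes expected time

$$O(m^{2-2\theta-\epsilon})=(CM)^2m^{-\epsilon+o(1)}\le M^{2-\epsilon/2+o(1)}.$$

This also covers building the stream, because $2-2\theta-\epsilon\ge1$. Repeating with $O(p^p)$ independent colorings completes the proof. ∎
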